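\documentclass{article}
\usepackage[a4paper, margin=1in]{geometry}
\usepackage{microtype}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{claim}[theorem]{Claim}

\DeclareMathOperator*{\E}{\mathbb{E}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\one}{\mathbf 1}
\newcommand{\OPT}{\mathrm{OPT}}

\title{The Optimal Price of Normalized Equal Opportunity\\ under Limited Resources}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Equal opportunity divides the true positive count of each group by its number of positives, and asks for equal ratios. Under a capacity limit its price of fairness is unbounded. Bachmat and Livni Navon changed the denominator to the count that the group could achieve with the entire capacity, and showed that the price drops to $m$, the number of groups. We determine how much more can be gained by changing the denominator.

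We consider disjoint groups and allocations that post-process a calibrated predictor. The denominator of a group may be any function of its size, its score distribution, the capacity and $m$. We prove that the best worst-case price is $(3^{3/4}/4+o(1))\sqrt m$, and exactly $(1+\sqrt2)/2$ for two groups. Both values are attained by explicit denominators. The improvement has a cost: if a denominator always gives every group some fixed positive fraction of its achievable count, however small, then its price is at least $m$. We find the asymptotic trade-off between these two extremes, including the leading constant. Finally, for equal base rates and a given capacity $c$, the best price is $\Theta(\min\{\sqrt m,c^{-1/3}\})$. These lower bounds hold even for groups that have the same size and base rate, and differ only in what the predictor knows about them.
\end{abstract}

\section{Introduction}
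A clinic that can test one percent of its patients will usually rank them by a risk score and test those at the top. If the score is more informative for some populations than for others, the tests may go almost entirely to the populations with better data. A common response is to impose a parity constraint. One computes a ratio for each group, using only the data of that group, and requires the ratios to agree. Constraints of this form are simple to state and to audit.

The best known example is equal opportunity \cite{hardt}, in which the ratio is the true positive rate. Bachmat and Livni Navon \cite{bln} showed that it can be very expensive when resources are scarce, since nearly all of the capacity may be spent on a group whose positives cannot be identified. They proposed \emph{achievable equal opportunity}, which keeps the numerator and replaces the denominator by the number of true positives that the group would have if it received the whole capacity. For $m$ groups, the price of this definition is at most $m$, and they gave an example showing that their analysis is tight.

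Their example concerns one particular denominator, and many others are available. A group could be compared to what it achieves with part of the capacity, to the area under its ROC curve, or to any other statistic of its scores. As one change of denominator took the price from unbounded to $m$, one may hope that a better choice makes it constant. In this work we show that it does not, and we find the best price that any choice can give.

\subsection{Our contributions}
Throughout the paper the groups are disjoint, and allocations are post-processings of a predictor that is calibrated on each group. A \emph{normalization} assigns a positive denominator to each group, as a function of its size, its score distribution, the capacity and the number of groups (Section \ref{sec:def}). We do not assume that this function is monotone, continuous or scale invariant.

\paragraph{Finding the best normalization}
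In Section \ref{sec:price} we prove that the optimal worst-case price over all normalizations is
\[
\Big(\frac{3^{3/4}}{4}+o(1)\Big)\sqrt m\approx 0.57\sqrt m .
\]
It is attained by making two changes to achievable equal opportunity: the achievable count is measured with a $\Theta(1/\sqrt m)$ fraction of the capacity, and it is raised to a power slightly below $2$. For the lower bound we use a fixed point argument, which replaces an arbitrary normalization by a power law without increasing its price on a family of hard instances. For two groups the optimal price is exactly $(1+\sqrt2)/2\approx1.21$, compared to $2$ for achievable equal opportunity.

\paragraph{Showing when achievable equal opportunity is optimal}
Achievable equal opportunity gives each group at least $1/m$ of its achievable count. In Section \ref{sec:floor} we show that a normalization with price below $m$ cannot guarantee any positive fraction uniformly over all instances and capacities. In this sense the bound of \cite{bln} cannot be improved at all. We then allow the guaranteed fraction to decay as the $\gamma$-th power of the ratio between the group's achievable count and the largest one. For fixed $\gamma\in(0,1)$ the optimal price is of order $m^{1/(1+\gamma)}$, and we find the leading constant.

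\paragraph{Bounding the price for a given capacity}
The bounds above take the worst case over all capacities. In Section \ref{sec:capacity} we fix the capacity $c$ and assume equal base rates. The optimal price is then $\Theta(\min\{\sqrt m,c^{-1/3}\})$, whereas achievable equal opportunity costs $\Omega(\min\{m,1/c\})$. We also show that it is necessary to know $m$. If a normalization ignores $m$ and has a finite worst-case price for three groups, then its worst-case price for $m$ groups is $\Omega(m)$.

\subsection{Related works}
The closest work is \cite{bln}. We take from it the model, the true positive count as the utility, and the idea of controlling the price through the denominator. Mashiat et al.\ \cite{mashiat} compare four ways of normalizing group utilities in resource allocation, and show that they can contradict each other. Donahue and Kleinberg \cite{donahue} bound the cost of an equal opportunity requirement when demand is uncertain.

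In the language of bargaining, a fixed vector of denominators defines a proportional solution \cite{kalai}, and achievable equal opportunity is the Kalai--Smorodinsky solution \cite{ks}. Bertsimas, Farias and Trichakis \cite{bft} bounded the price of its lexicographic version and of proportional fairness. Cao, Ding and Granot \cite{cao} found tight bounds for both, for every vector of maximal utilities. In our multiplicative convention, the worst case of both is $m$. These works analyze given solutions, while we optimize over a class of solutions. Karos, Muto and Rachmilevitch \cite{karos} characterize the solutions in which the payoffs are proportional to a power of the maximal utilities. Our two-group normalization has this form. For many groups all such solutions have price $\Omega(m)$, as we explain in Section \ref{sec:lower}.

When all utilities are linear, our normalizations split the capacity in proportion to a power of the slopes. These are the poly-proportional rules that Gkatzelis, Psomas and Tan \cite{gpt} study for online allocation with normalized additive values. The ratio $(1+\sqrt2)/2$ and the order $\sqrt m$ already appear in their analysis of the proportional rule. Our upper bounds apply to concave utilities, and our lower bounds apply to every normalization. The device of finding an eigenvector in an invariant cone by a fixed point theorem is classical, and goes back at least to Krein and Rutman \cite{kr}.

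\subsection{Open questions and discussion}
Our lower bounds concern parity constraints, and do not apply to all allocation rules. For example, one can spend half of the capacity optimally and split the other half equally. This has price at most $2$, but it does not equalize any ratio that is computed group by group. The regularized proportional fairness of the revised version of \cite{bln} is also outside our class. We also do not claim that the cheapest normalization is the most desirable one. It favors groups with a large achievable count, and Section \ref{sec:floor} shows that this is unavoidable.

For $m\geq3$ we determine the optimal price only up to an additive $O(m^{1/4})$, and its exact value is open. It would also be interesting to study constraints that subtract a baseline before dividing, such as the count obtained by a lottery.

\section{Preliminaries and notations}
An \emph{instance} consists of a distribution $\cD$ over $\cX\times\{0,1\}$, a partition of $\cX$ into $m\geq2$ groups $S_1,\ldots,S_m$, a predictor $p:\cX\to[0,1]$ and a capacity $c\in(0,1)$. The predictor is calibrated on each group, that is, $\E[y\mid p(x),\,x\in S_i]=p(x)$. We write $w_i=\Pr[x\in S_i]$ for the size of $S_i$, $Q_i$ for the distribution of the score $p(x)$ on $S_i$, and $\mu_i$ for its mean, which is the base rate. We assume $w_i,\mu_i>0$. An instance is \emph{balanced} if all groups have the same size and the same base rate.

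An \emph{allocation} is a function $f:\cX\to[0,1]$ that depends only on the score and the group of $x$, and satisfies $\E[f(x)]\leq c$. We measure true positive counts per unit of capacity,
\[
u_i(f)=\frac1c\,\E_{(x,y)\sim\cD}[f(x)\,y\,\one(x\in S_i)].
\]

\begin{definition}
The \emph{curve} of $S_i$ is the function on $[0,1]$ given by
\[
U_i(z)=\max\big\{u_i(f):\ \E[f(x)\one(x\in S_i)]\leq zc\big\}.
\]
The \emph{achievable count} of $S_i$ is $a_i=U_i(1)$.
\end{definition}

The maximum is attained by serving the highest scores first, and the slope of $U_i$ is the score of the last individual served (or zero, once the whole group is served). Hence $U_i$ is continuous, concave and nondecreasing, with $U_i(0)=0$ and $U_i(z)>0$ for $z>0$. In particular,
\begin{equation}\label{eq:concave}
U_i(z)\leq U_i(z')\max\{1,z/z'\}\qquad\text{for all }z\in[0,1],\ z'\in(0,1].
\end{equation}
A vector $u\geq0$ is \emph{feasible}, meaning that some allocation attains it, if and only if there are shares $z_i\geq0$ with $\sum_iz_i\leq1$ and $u_i\leq U_i(z_i)$. The feasible set is compact and convex. We denote by $\OPT$ the maximum of $\sum_iu_i$ over it.

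For $q>1$ we always write $r=q/(q-1)$ and $C_q=q^{-1/q}r^{-1/r}$. Note that $C_q\geq C_2=1/2$. The weighted AM--GM inequality gives, for $X,Y>0$,
\begin{equation}\label{eq:amgm}
X^{1/q}Y^{1/r}\leq C_q(X+Y),\qquad\text{with equality when }qX=rY.
\end{equation}

\section{Normalized equal opportunity}\label{sec:def}
We now define the class of constraints that we optimize over.

\begin{definition}[Normalized equal opportunity]
A \emph{normalization} is any function $N$ that assigns to a group a positive number $N_i=N(m,c,w_i,Q_i)$. An allocation $f$ satisfies \emph{$N$-equal opportunity} if $u_i(f)/N_i$ is the same for all $i\in[m]$.
\end{definition}

\begin{definition}
Given an instance, let $\lambda>0$ be the largest number for which $(\lambda N_1,\ldots,\lambda N_m)$ is feasible. We call this vector the \emph{fair optimum}, and denote the sum of its entries by $T$. The price of $N$ on the instance is $\OPT/T$. We write $P_m(N)$ for the supremum of the price over all instances with $m$ groups, and $P_m^*=\inf_NP_m(N)$.
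\end{definition}

Equal opportunity is the case $N_i=w_i\mu_i$. For $N_i=U_i(w_i)$, the fair optimum is given by the best allocation that satisfies demographic parity. Achievable equal opportunity is the case $N_i=a_i$. There, equal shares give $\lambda\geq1/m$, and $\OPT\leq\sum_ia_i$, which recovers the bound $m$ of \cite{bln}.

The next claim says that the fair optimum never requires skipping a high score in favor of a lower one in the same group. Its proof is in Appendix \ref{app:def}.

\begin{claim}\label{claim:shares}
If $u$ is the fair optimum, then there are $z_1,\ldots,z_m>0$ with $\sum_iz_i=1$ and $u_i=U_i(z_i)$ for all $i$.
\end{claim}

We allow capacity at most $c$, while \cite{bln} asks for exactly $c$. This only strengthens our lower bounds, and by the claim it makes no difference when $c\leq\min_iw_i$. Our lower bounds also extend to approximate parity. If the ratios $u_i(f)/N_i$ agree up to a factor $\beta$, then the smallest of them is at most $\lambda$, so $\sum_iu_i(f)\leq\beta T$.

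Most of our upper bounds use the following family.

\begin{definition}[Power normalization]
For $q>1$ and $b\in(0,1]$, let $N^{q,b}_i=(U_i(b)/b)^q$.
\end{definition}

Up to a factor that is common to all groups, this is the $q$-th power of the achievable count at the reduced capacity $bc$.

\section{The optimal price of fairness}\label{sec:price}
Both of our bounds lead to the same expression. For $q>1$ and $b>0$ let
\[
B_m(q,b)=C_q\max_{k\in\{1,\ldots,m-1\}}\big(1+(m-k-1)b^r\big)^{1/r}\max\{1/b,\,k^{1/q}\},
\qquad
B_m=\inf_{q>1,\ 0<b\leq1}B_m(q,b).
\]

\begin{theorem}\label{thm:main}
For every $m\geq2$ we have $B_m\leq P_m^*\leq B_m+2\sqrt{B_m}+2$, and the lower bound holds even if only balanced instances are considered. As $m\to\infty$,
\[
P_m^*=\Big(\frac{3^{3/4}}{4}+o(1)\Big)\sqrt m .
\]
This asymptotic price is attained by $N^{q,b}$ with $r=2+\log_m(4/3)$ and $b=(2/m)^{1/r}$.
\end{theorem}

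We state the steps below. All proofs for this section are in Appendix \ref{app:price}.

\subsection{The upper bound}
\begin{lemma}\label{lem:upper}
For $q>1$, $b\in(0,1]$ and $B=B_m(q,b)$, we have $P_m(N^{q,b})\leq B+2\sqrt B+2$.
\end{lemma}

The proof splits the groups by their precision at the fair optimum. Groups of low precision hold most of the capacity, which bounds their fair count from below, and they contribute little to $\OPT$. The contribution of the other groups is controlled by H\"older's inequality. A simple choice of parameters already gives the right order,
\begin{equation}\label{eq:simple}
B_m\leq B_m(2,m^{-1/2})\leq\sqrt{m/2}.
\end{equation}

\subsection{The lower bound}\label{sec:lower}
The hard instances have two kinds of groups. In the first, the predictor finds a large pool of individuals of equal risk. In the second, it finds a tiny set of high-risk individuals and little else. We describe them by the \emph{ideal curves}
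\[
L_s(z)=sz\quad\text{(a line)},\qquad J_s(z)=s\cdot\one(z>0)\quad\text{(a jump)},\qquad s>0 .
\]
If jumps get small denominators, then their cheap true positives are lost. If they get large denominators, then one exhausted jump holds back all other groups. The next definition records both constraints.

\begin{definition}
A \emph{profile} is a tuple $\pi=(V_1,\ldots,V_m)$ of ideal curves. Its value $A(\pi)$ is the sum of the heights of its jumps, plus the largest slope of its lines if it has any. For a positive function $\nu$ on ideal curves, let
\[
\Sigma_\nu(\pi)=\sum_i\nu(V_i),\qquad
\Lambda_\nu(\pi)=\max\Big\{\sum_{i:\,V_i\text{ is a line}}\frac{\nu(V_i)}{V_i(1)},\ \max_{i:\,V_i\text{ is a jump}}\frac{\nu(V_i)}{V_i(1)}\Big\},
\]
where an empty maximum is $0$. We say that $\nu$ is \emph{$P$-admissible} on a set $F$ of ideal curves if
\begin{equation}\label{eq:adm}
A(\pi)\,\Lambda_\nu(\pi)\leq P\,\Sigma_\nu(\pi)\qquad\text{for all }\pi\in F^m .
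\end{equation}
\end{definition}

A normalization may behave differently at every scale. However, \eqref{eq:adm} is a system of linear inequalities in $\nu$, and the system is invariant under rescaling of the curves. This lets us pass to a power law.

\begin{lemma}\label{lem:power}
Suppose that some normalization has price at most $P<m$ on all balanced instances with $m$ groups. Then there are $q>1$ and $b>0$ such that
\[
\nu(L_s)=s^q,\qquad\nu(J_s)=(s/b)^q
\]
is $P$-admissible on the set of all ideal curves.
\end{lemma}

\begin{claim}\label{claim:lower}
If the function $\nu$ of Lemma \ref{lem:power} is $P$-admissible on all ideal curves, then $P\geq B_m(q,b)\geq B_m$.
\end{claim}

We remark that the achievable count alone is not enough for a price of order $\sqrt m$. A normalization that depends on $Q_i$ only through $\mu_i$ and $a_i$ treats $L_1$ and $J_1$ alike. A profile with $\lceil m/2\rceil$ copies of $L_1$ and $\lfloor m/2\rfloor$ copies of $J_1$ then gives $P\geq m/4$, in line with the bound of \cite{bft} for equal maximal utilities.

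\subsection{Two groups}
For two groups the same method gives the exact answer.

\begin{theorem}\label{thm:two}
For every $m\geq2$, every normalization has worst-case price at least $(1+\sqrt m)/2$ on balanced instances. For $m=2$, the normalization $N_i=a_i^2$ has price at most $(1+\sqrt2)/2$ on every instance. Hence $P_2^*=(1+\sqrt2)/2$.
\end{theorem}

\section{Guarantees for each group}\label{sec:floor}
Under a power normalization, a group whose achievable count is relatively small receives a small fraction of it. We measure this effect as follows.

\begin{definition}
Fix $m$ and $\gamma\geq0$. A normalization has a \emph{$\gamma$-floor} if there is $\epsilon>0$ such that in every instance with $m$ groups, the fair optimum satisfies
\[
\frac{u_i}{a_i}\geq\epsilon\Big(\frac{a_i}{\max_ja_j}\Big)^{\gamma}\qquad\text{for all }i\in[m].
\]
We denote by $P_m^*(\gamma)$ the infimum of $P_m(N)$ over normalizations with a $\gamma$-floor.
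\end{definition}

The constant $\epsilon$ may be an arbitrarily small function of $m$, but it may not depend on the instance or its capacity. Achievable equal opportunity has a $0$-floor with $\epsilon=1/m$.

\begin{theorem}\label{thm:floor}
For every $m\geq2$ we have $P_m^*(0)=m$. For fixed $\gamma>0$, as $m\to\infty$,
\[
P_m^*(\gamma)=\begin{cases}
(C_{1+\gamma}+o(1))\,m^{1/(1+\gamma)}&\text{if }0<\gamma<1,\\[2pt]
(3^{3/4}/4+o(1))\sqrt m&\text{if }\gamma\geq1.
\end{cases}
\]
The lower bounds use only balanced instances.
\end{theorem}

The proof is in Appendix \ref{app:floor}. To beat the stated price, a normalization must give a certain advantage to a group whose scores are $s$ times higher than those of the others. These advantages multiply along a chain of such groups, until the floor is violated.

\section{The capacity and the number of groups}\label{sec:capacity}
The lower bounds above use very small capacities. For equal base rates, the next theorem shows that the order $\sqrt m$ is reached when $c$ is of order $m^{-3/2}$, and not before.

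\begin{theorem}\label{thm:capacity}
Fix $m\geq2$ and $c\in(0,1)$, and let $s=\min\{\sqrt m,c^{-1/3}\}$. Among instances with $m$ groups and capacity $c$:
\begin{enumerate}
\item Every normalization has price at least $s/6$ on some balanced instance.
\item Some normalization has price at most $3s$ on all instances with equal base rates, for any group sizes.
\item Achievable equal opportunity has price at least $\min\{m,1/c\}/6$ on some balanced instance.
\end{enumerate}
\end{theorem}

The lower bound uses only two explicit instances. A variant of them shows that the dependence on $m$ in Theorem \ref{thm:main} cannot be removed.

\begin{theorem}\label{thm:oblivious}
If $N(m,c,w,Q)$ does not depend on $m$, then $P_3(N)\cdot P_m(N)\geq m/36$ for every $m\geq4$.
\end{theorem}

Thus, among normalizations that ignore $m$ and have a finite price for every $m$, achievable equal opportunity has the optimal order of growth. Both theorems are proved in Appendix \ref{app:capacity}.

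\begin{thebibliography}{MGR+22}

\bibitem[BFT11]{bft}
D.~Bertsimas, V.~F. Farias, and N.~Trichakis.
The price of fairness.
\emph{Operations Research}, 59(1):17--31, 2011.

\bibitem[BLN26]{bln}
E.~Bachmat and I.~Livni Navon.
Fairness in limited resources settings.
arXiv:2602.23026, 2026. Revised under the title \emph{Fairness in limited resource prediction-driven decisions}.

\bibitem[CDG23]{cao}
Y.~Cao, Y.~Ding, and D.~Granot.
Tight bounds for the price of fairness.
arXiv:2311.18339, 2023.

\bibitem[DK20]{donahue}
K.~Donahue and J.~Kleinberg.
Fairness and utilization in allocating resources with uncertain demand.
In \emph{Conference on Fairness, Accountability, and Transparency}, pages 658--668, 2020.

\bibitem[GPT20]{gpt}
V.~Gkatzelis, A.~Psomas, and X.~Tan.
Fair and efficient online allocations with normalized valuations.
arXiv:2009.12405, 2020.

\bibitem[HPS16]{hardt}
M.~Hardt, E.~Price, and N.~Srebro.
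Equality of opportunity in supervised learning.
In \emph{Advances in Neural Information Processing Systems}, 29, 2016.

\bibitem[Kal77]{kalai}
E.~Kalai.
Proportional solutions to bargaining situations: interpersonal utility comparisons.
\emph{Econometrica}, 45(7):1623--1630, 1977.

\bibitem[KMR18]{karos}
D.~Karos, N.~Muto, and S.~Rachmilevitch.
A generalization of the Egalitarian and the Kalai--Smorodinsky bargaining solutions.
\emph{International Journal of Game Theory}, 47(4):1169--1182, 2018.

\bibitem[KR48]{kr}
M.~G. Krein and M.~A. Rutman.
Linear operators leaving invariant a cone in a Banach space.
\emph{Uspekhi Matematicheskikh Nauk}, 3(1):3--95, 1948.

\bibitem[KS75]{ks}
E.~Kalai and M.~Smorodinsky.
Other solutions to Nash's bargaining problem.
\emph{Econometrica}, 43(3):513--518, 1975.

\bibitem[MGR+22]{mashiat}
T.~Mashiat, X.~Gitiaux, H.~Rangwala, P.~Fowler, and S.~Das.
Trade-offs between group fairness metrics in societal resource allocation.
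arXiv:2202.12334, 2022.

\bibitem[Tyc35]{tychonoff}
A.~Tychonoff.
Ein Fixpunktsatz.
\emph{Mathematische Annalen}, 111:767--776, 1935.

\end{thebibliography}

\newpage
\appendix

\section{Proof of Section \ref{sec:def}}\label{app:def}
\begin{proof}[Proof of Claim \ref{claim:shares}]
Let $z_i$ be the least share with $U_i(z_i)=u_i$. It is positive because $u_i>0$, and $\sum_iz_i\leq1$ by feasibility. Suppose that the sum is less than $1$. A concave nondecreasing function is strictly increasing until it reaches its maximum. So if $u_i<U_i(1)$ for all $i$, then spreading the remaining capacity over the groups increases every count, contradicting the maximality of $\lambda$. Hence $u_j=U_j(1)$ for some $j$. Then $U_j$ is constant on $[z_j,1]$, and we add the remaining capacity to $z_j$.
\end{proof}

\section{Proofs of Section \ref{sec:price}}\label{app:price}

\begin{proof}[Proof of Lemma \ref{lem:upper}]
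Let $n_i=U_i(b)/b$, and write the fair optimum as $u_i=\lambda n_i^q=U_i(z_i)$ with the shares of Claim \ref{claim:shares}. Multiplying all curves and counts by $\kappa>0$ preserves \eqref{eq:concave} and $\OPT/T$, and replaces $\lambda$ by $\kappa^{1-q}\lambda$. We may therefore assume that $u_i=n_i^q$.

Let $M=1+\sqrt B$, and define
\[
I=\{i:u_i\leq MTz_i\},\qquad H=[m]\setminus I,\qquad k=|I| .
\]
Let $T_I$ and $T_H$ be the sums of $u_i$ over the two sets. Since $\sum_{i\in H}z_i\leq T_H/(MT)\leq1/M$, we have $\sum_{i\in I}z_i\geq1-1/M$, and in particular $k\geq1$. Let $z^*$ be shares that attain $\OPT$. By \eqref{eq:concave},
\begin{equation}\label{eq:low}
\sum_{i\in I}U_i(z_i^*)\leq\sum_{i\in I}(u_i+MTz_i^*)\leq(1+M)T .
\end{equation}
If $H$ is empty we are done, so assume that $k\leq m-1$.

By \eqref{eq:concave} we also have $U_i(z)\leq n_i\max\{z,b\}$. H\"older's inequality gives
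\begin{equation}\label{eq:high}
\sum_{i\in H}U_i(z_i^*)\leq T_H^{1/q}\Big(\sum_{i\in H}\max\{z_i^*,b\}^r\Big)^{1/r}\leq T_H^{1/q}\big(1+(m-k-1)b^r\big)^{1/r}.
\end{equation}
The last step holds because the inner sum is convex in $z^*$, so it is maximized at a vertex of the simplex.

Next we bound $T_I$ from below. Applying \eqref{eq:concave} with $z=b$ and $z'=z_i$ gives $n_i\leq u_i/\min\{b,z_i\}$. As $n_i=u_i^{1/q}$, this says that $u_i\geq\min\{b,z_i\}^r$. If some $i\in I$ has $z_i\geq b$, then $T_I\geq b^r$. Otherwise, by convexity, $T_I\geq\sum_{i\in I}z_i^r\geq(1-1/M)^rk^{1-r}$. In both cases \eqref{eq:amgm} yields
\[
T_H^{1/q}\leq C_q\,T\,T_I^{-1/r}\leq\frac{M}{M-1}\,C_q\,T\max\{1/b,k^{1/q}\}.
\]
Together with \eqref{eq:low} and \eqref{eq:high},
\[
\frac{\OPT}{T}\leq1+M+\frac{M}{M-1}B=B+2\sqrt B+2.\qedhere
\]
\end{proof}

For the lower bound, we first realize ideal curves approximately by groups of a balanced instance.

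\begin{claim}\label{claim:realize}
Suppose that $N$ has price at most $P$ on all balanced instances with $m$ groups. Then for every finite set $F$ of ideal curves and every $P'>P$, there is a $P'$-admissible function on $F$.
\end{claim}
\begin{proof}
Choose $\delta\in(0,1/m)$ with $P\leq(1-m\delta)P'$. Let
\[
\tilde L_s=L_s,\qquad\tilde J_s(z)=s\big((1-\delta)\min\{z/\delta,1\}+\delta z\big).
\]
These curves are concave and piecewise linear, with positive slopes. Choose $\kappa,\mu>0$ such that all slopes of $\kappa\tilde V$, for all $V\in F$, lie in $[\mu,1]$. Choose a capacity $c<\mu/m$.

For each $V\in F$ we define a group of size $1/m$. On a part of mass $c$, the score is distributed as the slope of $\kappa\tilde V$ at a uniform point of $[0,1]$. On the remaining mass $1/m-c$, the score is
\[
\frac{\mu/m-c\,\kappa\tilde V(1)}{1/m-c}.
\]
This number lies in $(0,\mu]$, because $\mu\leq\kappa\tilde V(1)\leq1$. Outcomes are drawn according to the scores. The group has base rate $\mu$ and curve $\kappa\tilde V$. Let $\nu(V)$ be the denominator that $N$ assigns to it.

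Every $\pi\in F^m$ now defines a balanced instance. Giving share $\delta$ to each jump and the rest to the steepest line shows that $\OPT\geq\kappa(1-m\delta)A(\pi)$. At the fair optimum, a line $L_s$ needs share $\lambda\nu(L_s)/(\kappa s)$, and a jump $J_s$ satisfies $\lambda\nu(J_s)\leq\kappa s$. Hence $\lambda\leq\kappa/\Lambda_\nu(\pi)$ and $T\leq\kappa\Sigma_\nu(\pi)/\Lambda_\nu(\pi)$. The inequality $\OPT\leq PT$ now gives \eqref{eq:adm} with $P'$.
\end{proof}

All curves in this construction are strictly increasing. By Claim \ref{claim:shares} the fair optimum is then Pareto optimal, so the lower bound does not rely on unused capacity.

We use the following function several times. For $s>1$ and $t>0$ let
\begin{equation}\label{eq:G}
G(s,t)=\frac{s(t+m-1)}{st+m-1}=1+\frac{(s-1)(m-1)}{st+m-1}.
\end{equation}
It is continuous and strictly decreasing in $t$, and $G(s,1)\to m$ as $s\to\infty$.

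\begin{proof}[Proof of Lemma \ref{lem:power}]
Let $\Gamma=\{2^t:t\text{ is a dyadic rational}\}$, a countable dense subgroup of the positive reals. Let $\Omega=\{L_s,J_s:s\in\Gamma\}$, and fix $P_0\in(P,m)$. Note that $P_0>1$, since every price is at least $1$.

\emph{Step 1: admissible functions are bounded.}
For $V,V'\in\Omega$, write $V\to V'$ if the profile $\pi=(V,V',\ldots,V')$ has $A(\pi)>P_0V(1)$. Since $\Lambda_\nu(\pi)\geq\nu(V)/V(1)$, every $\nu$ that is $P_0$-admissible on $\{V,V'\}$ satisfies
\[
\Big(\frac{A(\pi)}{V(1)}-P_0\Big)\nu(V)\leq P_0(m-1)\,\nu(V').
\]
So $V\to V'$ gives an upper bound on $\nu(V)/\nu(V')$ that does not depend on $\nu$.

We have $V\to L_s$ whenever $s>P_0V(1)$. We have $V\to J_s$ whenever $s>\theta V(1)$, where $\theta=(P_0-1)/(m-1)<1$. Choosing $\rho\in\Gamma\cap(\theta,1)$ gives a path $V\to J_{\rho V(1)}\to J_{\rho^2V(1)}\to\cdots$, and from a low enough jump there is an arrow to any given curve. Hence there is a finite path from any curve of $\Omega$ to any other. Using paths from $V$ to $L_1$ and back, we obtain a finite set $F_V\subset\Omega$ and a constant $D_V$ such that
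\begin{equation}\label{eq:harnack}
1/D_V\leq\nu(V)/\nu(L_1)\leq D_V\qquad\text{whenever $\nu$ is $P_0$-admissible on $F_V$.}
\end{equation}

\emph{Step 2: a compact convex set.}
Let $\cK\subset\mathbb R^\Omega$ be the set of functions that are $P$-admissible on $\Omega$ and have $\nu(L_1)=1$, with the product topology. It is convex, because $\Lambda_\nu(\pi)$ is convex in $\nu$ and $\Sigma_\nu(\pi)$ is linear. By \eqref{eq:harnack} it is a closed subset of $\prod_V[1/D_V,D_V]$, so it is compact.

To see that $\cK$ is nonempty, take finite sets $F_1\subset F_2\subset\cdots$ that contain $L_1$ and exhaust $\Omega$. Claim \ref{claim:realize} gives a $(P+1/j)$-admissible function $\nu_j$ on $F_j$, which we scale so that $\nu_j(L_1)=1$. For each $V$, the bounds \eqref{eq:harnack} hold for all large $j$. A diagonal subsequence therefore converges pointwise to a positive function, and this function is in $\cK$.

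\emph{Step 3: a fixed point.}
For $\rho\in\Gamma$ define $(\Phi_\rho\nu)(V)=\nu(\rho V)/\nu(L_\rho)$. If $\nu'(V)=\nu(\rho V)$, then
\[
A(\rho\pi)=\rho A(\pi),\qquad\Lambda_\nu(\rho\pi)=\Lambda_{\nu'}(\pi)/\rho,\qquad\Sigma_\nu(\rho\pi)=\Sigma_{\nu'}(\pi).
\]
Hence $\Phi_\rho$ is a continuous map from $\cK$ to itself. Moreover, $\Phi_\rho\Phi_{\rho'}=\Phi_{\rho\rho'}$.

Tychonoff's theorem \cite{tychonoff} states that a continuous map from a nonempty compact convex subset of a Hausdorff locally convex space to itself has a fixed point. So for $\rho_j=2^{2^{-j}}$, the fixed points of $\Phi_{\rho_j}$ form a nonempty compact set. These sets decrease with $j$, because $\rho_j=\rho_{j+1}^2$, and hence they have a common point $\nu$. The $\rho_j$ generate $\Gamma$, so
\[
\nu(\rho V)=\nu(L_\rho)\,\nu(V)\qquad\text{for all }\rho\in\Gamma,\ V\in\Omega .
\]
In particular $\rho\mapsto\nu(L_\rho)$ is positive and multiplicative on $\Gamma$, so it equals $\rho^q$ for $q=\log_2\nu(L_2)$. Thus $\nu(L_s)=s^q$ and $\nu(J_s)=Ks^q$, where $K=\nu(J_1)$. For these formulas, both sides of \eqref{eq:adm} are continuous in the slopes and heights. They therefore define a $P$-admissible function on all ideal curves.

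\emph{Step 4: the exponent.}
For $s>1$, the profile $(L_s,L_1,\ldots,L_1)$ gives
\begin{equation}\label{eq:lines}
P\geq G(s,s^{q-1}).
\end{equation}
If $q\leq1$, this is at least $G(s,1)$ for every $s>1$, contradicting $P<m$. Hence $q>1$, and we set $b=K^{-1/q}$.
\end{proof}

\begin{proof}[Proof of Claim \ref{claim:lower}]
We use the identity $q(r-1)=r$. Fix $k\in\{1,\ldots,m-1\}$ and $t>0$, and let $W=1+(m-k-1)b^r$. Start a profile with the line $L_t$ and $m-k-1$ jumps of height $tb^r$. Each of these jumps has $\nu=t^qb^r$. These curves ensure that $A(\pi)\geq tW$, and they contribute $X=t^qW$ to $\Sigma_\nu(\pi)$. We complete the profile in one of two ways.
\begin{itemize}
\item Add $k$ lines of slope $k^{1-r}$. Each has $\nu=k^{-r}$, so $\Lambda_\nu(\pi)\geq1$. They contribute $Y=k^{1-r}$ to $\Sigma_\nu(\pi)$.
\item If $k=1$, add one jump of height $b^r$. It has $\nu=b^r$, so $\Lambda_\nu(\pi)\geq1$. It contributes $Y=b^r$.
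\end{itemize}
Choose $t$ such that $qX=rY$. By \eqref{eq:adm} and the equality case of \eqref{eq:amgm},
\[
P\geq\frac{tW}{X+Y}=\frac{X^{1/q}W^{1/r}}{X+Y}=C_qW^{1/r}Y^{-1/r}.
\]
The first completion gives $P\geq C_qW^{1/r}k^{1/q}$ for every $k$. The second gives $P\geq C_qW^{1/r}/b$ for $k=1$, and hence for every $k$, as $W$ decreases with $k$. So $P\geq B_m(q,b)$. Finally, if $b>1$ then $B_m(q,b)\geq B_m(q,1)$, so $B_m(q,b)\geq B_m$ for all $b>0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
The upper bound on $P_m^*$ follows from Lemma \ref{lem:upper}. Since $B_m<m$ by \eqref{eq:simple}, the lower bound follows from Lemma \ref{lem:power} and Claim \ref{claim:lower}. It remains to estimate $B_m$.

Take $r=2+\log_m(4/3)$ and $b^r=2/m$. For $k\leq m$ we have $k^{r/q}=k^{r-1}\leq4k/3$. Therefore
\[
\big(1+(m-k-1)b^r\big)b^{-r}\leq\frac{3m}2,\qquad
\big(1+(m-k-1)b^r\big)k^{r/q}\leq\frac{4k}3\Big(3-\frac{2k}m\Big)\leq\frac{3m}2 .
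\]
As $m\to\infty$ we have $r\to2$ and $C_q\to1/2$, and $m^{1/r}=(3/4)^{1/(2r)}\sqrt m$. Hence
\[
B_m(q,b)\leq C_q\Big(\frac{3m}2\Big)^{1/r}=(1+o(1))\,\frac12\Big(\frac32\Big)^{1/2}\Big(\frac34\Big)^{1/4}\sqrt m=\Big(\frac{3^{3/4}}4+o(1)\Big)\sqrt m .
\]

For the other direction, by \eqref{eq:simple} it is enough to consider pairs with $B_m(q,b)\leq\sqrt m$. Since $C_q\geq1/2$, for every $k\in\{1,\ldots,m-1\}$ we have
\begin{equation}\label{eq:twobounds}
2B_m(q,b)\geq(m-2+b^{-r})^{1/r},\qquad 2B_m(q,b)\geq\big(1+(m-k-1)b^r\big)^{1/r}k^{1/q}.
\end{equation}
In particular, both $(m-2)^{1/r}$ and $(m-1)^{1/q}$ are at most $2\sqrt m$. As $1/q+1/r=1$, this forces $1/r=1/2+O(1/\log m)$, uniformly over these pairs. Now multiply the two bounds in \eqref{eq:twobounds} for $k=\lfloor3m/4\rfloor$. The Cauchy--Schwarz inequality eliminates $b$, and we get
\[
4B_m(q,b)^2\geq k\left(\frac{(\sqrt{m-2}+\sqrt{m-k-1})^2}{k}\right)^{1/r}=(1+o(1))\,\frac{3m}4\sqrt3 .
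\]
Thus $B_m\geq(3^{3/4}/4-o(1))\sqrt m$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:two}]
Suppose that a normalization has price at most $P$ on balanced instances. We may assume that $P<m$ and apply Lemma \ref{lem:power}. Let $s=1+\sqrt m$, for which $G(s,s)=(1+\sqrt m)/2$. If $q\leq2$, then \eqref{eq:lines} gives $P\geq G(s,s)$. If $q\geq2$, then the profile $(J_s,J_1,\ldots,J_1)$ gives
\[
P\geq\frac{s+m-1}{s+(m-1)s^{1-q}}\geq\frac{s+m-1}{s+(m-1)/s}=G(s,s).
\]

Now let $m=2$ and $N_i=a_i^2$. No feasible vector exceeds the fair optimum $u$ in both coordinates, and the feasible set is convex. So it has a supporting line at $u$ with a nonnegative normal. After renaming the groups, there is $t\in[0,1]$ such that all feasible $v$ satisfy
\[
tv_1+v_2\leq R:=tu_1+u_2 .
\]
Scale the counts so that $a_2=1$, and write $s=a_1$. The vectors $(s,0)$ and $(0,1)$ are feasible, so $R\geq\max\{1,ts\}$. Since $v_1\leq s$, we have $\OPT\leq R+(1-t)s$. Since $u_1=s^2u_2$, we have $T=R(1+s^2)/(1+ts^2)$. Therefore
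\begin{equation}\label{eq:tworatio}
\frac{\OPT}T\leq\Big(1+\frac{(1-t)s}{\max\{1,ts\}}\Big)\frac{1+ts^2}{1+s^2}.
\end{equation}
The functions $(1+s)/(1+s^2)$ and $(s+s^2)/(1+s^2)$ both have maximum $(1+\sqrt2)/2$ over $s>0$. If $ts\geq1$, the right side of \eqref{eq:tworatio} equals $(1/t+s^2)/(1+s^2)$, which is at most the second function.

Otherwise let $d=ts\in[0,1]$. The right side equals $(1+s-d)(1+sd)/(1+s^2)$. This is a concave quadratic in $d$, whose values at $d=0$ and $d=1$ are the two functions above. Its vertex is at $d=(1+s-1/s)/2$, which lies in $[0,1]$ only if $|s-1/s|\leq1$. In that case $h=s+1/s$ lies in $[2,\sqrt5]$, and the value at the vertex is
\[
\frac{(1+h)^2}{4h}\leq\frac{(1+\sqrt5)^2}{4\sqrt5}<1.18<\frac{1+\sqrt2}2.\qedhere
\]
\end{proof}

\section{Proof of Section \ref{sec:floor}}\label{app:floor}
\begin{proof}[Proof of Theorem \ref{thm:floor}]
\emph{Lower bounds.}
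Let $N$ have a $\gamma$-floor with constant $\epsilon$, and price at most $P$ on balanced instances. We claim that $P\geq G(s,s^\gamma)$ for every $s>1$, where $G$ is defined in \eqref{eq:G}. If not, there are $s>1$ and $t>s^\gamma$ with $P<G(s,t)$. Choose $n$ such that $t^{-n}<\epsilon s^{-\gamma n}$.

Apply the construction of Claim \ref{claim:realize} to the lines $L_1,L_s,\ldots,L_{s^n}$. The resulting groups have exactly these curves, up to the common factor $\kappa$. Let $\phi_j=\nu(L_{s^j})/s^j$. In an instance made of these groups, the fair optimum divides the capacity in proportion to the numbers $\phi_j$, and $u_i/a_i$ equals the share of group $i$. Hence the instance with one copy of $L_{s^{j+1}}$ and $m-1$ copies of $L_{s^j}$ has price exactly $G(s,\phi_{j+1}/\phi_j)$. It follows that $\phi_{j+1}>t\phi_j$ for all $j<n$.

Now take one copy of $L_{s^n}$ and $m-1$ copies of $L_1$. Each copy of $L_1$ has share at most $\phi_0/\phi_n<t^{-n}$, while the floor requires at least $\epsilon s^{-\gamma n}$. This contradiction proves the claim.

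For $\gamma=0$, letting $s\to\infty$ gives $P\geq m$. For $0<\gamma<1$, let $q=1+\gamma$ and $s^q=(m-1)/\gamma$. By the equality case of \eqref{eq:amgm},
\[
P\geq G(s,s^\gamma)\geq\frac{s(m-1)}{s^q+m-1}=C_q(m-1)^{1/q}.
\]
For $\gamma\geq1$ we use Theorem \ref{thm:main}.

\emph{Upper bounds.}
For $\gamma=0$ we use achievable equal opportunity. For the other cases, we first show that $N^{q,b}$ has a $(q-1)$-floor. The number $n_i=U_i(b)/b$ satisfies $a_i\leq n_i\leq a_i/b$. In Claim \ref{claim:shares} some group $j$ has $z_j\geq1/m$, so $\lambda n_j^q\geq a_j/m$, and therefore $\lambda\geq b^qa_j^{1-q}/m$. For every $i$ we get
\[
\frac{u_i}{a_i}\geq\lambda a_i^{q-1}\geq\frac{b^q}m\Big(\frac{a_i}{\max_\ell a_\ell}\Big)^{q-1}.
\]
For $0<\gamma<1$, take $q=1+\gamma$ and $b=m^{-1/2}$. Then $r>2$ and $1/b\leq m^{1/q}$, so
\[
B_m(q,b)\leq C_q(1+m^{1-r/2})^{1/r}m^{1/q}=(C_q+o(1))\,m^{1/q},
\]
and Lemma \ref{lem:upper} gives the result. Finally, the normalization of Theorem \ref{thm:main} has $q<2$, so it has a $\gamma$-floor for every $\gamma\geq1$.
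\end{proof}

\section{Proofs of Section \ref{sec:capacity}}\label{app:capacity}
In this appendix all groups of an instance have the same base rate $\mu$, and we measure counts in units of $\mu$.

Let $s\geq1$ and $4\leq t\leq m$ satisfy $stc\leq1$, and let $\mu=1/\max\{s,t\}$. We define three types of groups, each with size $1/m$ and base rate $\mu$.
\begin{itemize}
\item In type $0$, every score is $\mu$. Its curve satisfies $U(z)\leq z$.
\item In type $1$, a $1/s$ fraction of the group has score $s\mu$, and the rest has score $0$. Its curve is $U(z)=\min\{sz,1/(mc)\}$.
\item In type $2$, a $c$ fraction of the group has score $t\mu$, and the rest has score $\mu(1-tc)/(1-c)\in[0,\mu]$. Its curve satisfies $U(1/m)=t/m$ and $U(z)\leq t/m+z$.
\end{itemize}
Instance I has $\lceil m/2\rceil$ groups of type $1$ and $\lfloor m/2\rfloor$ groups of type $2$. Instance II has $k=\lceil m/t\rceil$ groups of each of the types $1$ and $2$, and its other groups have type $0$. This is possible because $k\leq2m/t\leq m/2$.

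\begin{claim}\label{claim:twoinst}
Let $N^{(1)},N^{(2)}$ be the denominators of types $1$ and $2$. If $N^{(2)}\leq N^{(1)}$, then the price on Instance I is at least $t/(6s)$. If $N^{(2)}>N^{(1)}$, then the price on Instance II is at least $s/6$.
\end{claim}
\begin{proof}
In the first case, the groups of type $1$ have total count at most $s$. By parity, the groups of type $2$ have no more than that in total, so $T\leq2s$. Equal shares give $\OPT\geq\lfloor m/2\rfloor t/m\geq t/3$.

In the second case, let $z$ be the total share of the groups of type $2$. Their total count is at most $kt/m+z\leq2+z$. By parity the same bound holds for type $1$, and type $0$ contributes at most $1-z$. So $T\leq5+z\leq6$. Splitting the capacity equally among the groups of type $1$ gives $\OPT\geq\min\{s,k/(mc)\}=s$, since $k/(mc)\geq1/(tc)\geq s$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:capacity}]
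\emph{Part 1.} There is nothing to prove if $s\leq6$. Otherwise we apply Claim \ref{claim:twoinst} with $t=s^2$, which satisfies $4\leq t\leq m$ and $stc\leq1$.

\emph{Part 2.} Suppose first that $s=\sqrt m$. For $m\leq9$, achievable equal opportunity has price at most $m\leq3s$. For $m>9$, Lemma \ref{lem:upper} and \eqref{eq:simple} give a price of at most $B+2\sqrt B+2\leq2B+3\leq\sqrt{2m}+3\leq3s$.

Now let $s=c^{-1/3}$. Let $R_i(\sigma)$ be the largest true positive rate in $S_i$ when a $\sigma$ fraction of $S_i$ is served. This function is concave and nondecreasing, with $R_i(0)=0$ and $\sigma\leq R_i(\sigma)\leq1$. The corresponding count is $w_iR_i(\sigma)/c$. Note that $sc<1$, and define
\[
n_i=\frac{R_i(sc)}{sc}\geq1,\qquad e_i=\min\{n_i,s\},\qquad N_i=w_in_ie_i .
\]
Let $\bar e=\sum_iw_ie_i\geq1$. Serving a fraction $\sigma_i=ce_i/\bar e$ of each group uses capacity $c$. Since $\sigma_i\leq sc$, concavity gives $R_i(\sigma_i)\geq n_i\sigma_i$, so the vector $(N_i/\bar e)_i$ is feasible. Therefore
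\begin{equation}\label{eq:cheb}
T\geq\frac1{\bar e}\sum_iw_in_ie_i\geq\sum_iw_in_i\geq\bar e\geq1 .
\end{equation}
The second step is Chebyshev's sum inequality, which applies because $e_i$ is a nondecreasing function of $n_i$.

Let $H=\{i:n_i>sT\}$ and $w(H)=\sum_{i\in H}w_i$. On $H$ we have $e_i=s$, so \eqref{eq:cheb} gives $T^2\geq T\bar e\geq s^2Tw(H)$. The groups of $H$ thus contribute at most $w(H)/c\leq T/(s^2c)=sT$ to $\OPT$. For the other groups we use $R_i(\sigma)\leq n_i(sc+\sigma)$. If $\sigma_i^*$ are the optimal fractions, then $\sum_iw_i\sigma_i^*\leq c$, and these groups contribute at most
\[
\frac1c\sum_{i\notin H}w_in_i(sc+\sigma_i^*)\leq s\sum_iw_in_i+sT\leq2sT .
\]
Hence $\OPT\leq3sT$.

\emph{Part 3.} Take groups of equal size with base rate $\mu=c$. In $\lfloor m/2\rfloor$ of them the predictor is perfect, and in the others it is constant. The capacity suffices for all positives of the perfectly predicted groups, and these are at least a third of all positives. In any allocation, some group with a constant score has at most a $2c$ fraction served, while the whole capacity would serve a $\min\{1,mc\}$ fraction of it. So achievable equal opportunity has $\lambda\leq2/\min\{m,1/c\}$. At the fair optimum every group has true positive rate at most $\lambda$, and the price is at least $1/(3\lambda)\geq\min\{m,1/c\}/6$.
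\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:oblivious}]
We may assume that $P_3(N)$ is finite. Take any $s>6P_3(N)$, and let $t=m$ and $c=1/(sm)$. Instance II then has one group of type $1$ and one of type $2$. Merge its groups of type $0$ into a single group, to obtain an instance with three groups. The denominators $N^{(1)},N^{(2)}$ are unchanged, because $N$ does not depend on the number of groups. The merged group still satisfies $U(z)\leq z$, so the proof of Claim \ref{claim:twoinst} applies to the new instance.

If $N^{(2)}>N^{(1)}$, we would get $P_3(N)\geq s/6$, contrary to the choice of $s$. Hence $N^{(2)}\leq N^{(1)}$, and Instance I gives $P_m(N)\geq m/(6s)$. Letting $s$ decrease to $6P_3(N)$ completes the proof.
\end{proof}

\end{document}
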